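\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\LC}{\texttt{LIN-COMB}}
\newcommand{\R}{\mathbb{R}}

\title{The Optimal Ratio for Online Covering with Multiple Experts\\ and Norm Objectives: from $\ln K$ to $K/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online covering with $K$ experts, the \LC{} benchmark is the cost of the best convex combination of the experts' solutions. Kevi and Nguyen gave an $O(\log (K\rho))$-competitive algorithm for linear costs, where $\rho$ measures the spread of the predictions. We determine the optimal ratio for monotone norms, under which a combination can be much cheaper than every single expert. For $p$-supermodular norms, which include linear costs and $\ell_p$ norms of non-negative linear loads, it is
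\[
\Theta\Bigl(\min\Bigl\{K,\ \frac{p}{\ln(1+p/\ln K)}\Bigr\}\Bigr).
\]
In particular, the ratio $O(\log K)$ is attainable for all $p=O(\log K)$, with no dependence on $\rho$ or on the dimension. We also find the leading constant outside two transition ranges. The optimal ratio is $(1+o(1))\ln K$ for $p=o(\ln K)$, and it is $(1/e+o(1))K$ for arbitrary monotone norms. The algorithms are deterministic, and the lower bounds hold for randomized algorithms and $0$-$1$ experts.
\end{abstract}

\section{Introduction}

An online algorithm often has several sources of advice, such as learned models, heuristics and other online algorithms. The usual goal is to do almost as well as the best of these \emph{experts} \cite{ABM,AGKP}. Kevi and Nguyen \cite{KN} proposed a more demanding goal for covering problems: to compete with the best \emph{combination} of the experts. They reached it for linear costs and asked about non-linear ones.

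Non-linear costs are where combinations help. Suppose that the only constraint is $x_1+\dots+x_K\ge1$, that the cost is $\|x\|_p$, and that expert $k$ proposes the $k$th unit vector. Every expert pays $1$, while their average pays $K^{1/p-1}$. A guarantee against the best expert can therefore be polynomially far from the best combination. This paper determines how closely an online algorithm can approach the best combination.

\subsection{Model and Problem}

\paragraph{Covering problem with experts.}
A cost function $f:\R_+^n\to\R_+$ is known in advance. At step $t=1,\dots,T$ a constraint $a^t\cdot x\ge1$ with $a^t\ge0$ arrives, together with a solution $s_k^t\in\R_+^n$ from each of $K\ge2$ experts. The algorithm, which does not know $T$, must choose a fractional solution $x^t\ge x^{t-1}$ that satisfies the constraint. It starts from $x^0=0$ and pays $f(x^T)$.

We call $f$ a \emph{norm} if it is non-decreasing, subadditive and positively homogeneous; it may vanish on non-zero vectors. Following \cite{KMS}, a norm is \emph{$p$-supermodular}, for $p\ge1$, if $F=f^p/p$ satisfies
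\[
F(x+z)-F(x)\le F(x'+z)-F(x')\qquad\text{for all }0\le x\le x',\ z\ge0 .
\]
The main example is $f(x)=\|Bx\|_p$ with a non-negative matrix $B$. When $B$ has one row, we recover the linear costs of \cite{KN}.

\paragraph{Experts.}
We make the same two assumptions as \cite{KN}: the vector $s_k^t$ satisfies the first $t$ constraints, and $s_k^t\ge s_k^{t-1}$. The solutions need not be integral or tight. We write $S^t$ for the matrix with columns $s_1^t,\dots,s_K^t$, $\Delta_K$ for the probability simplex, and $w(X)=\sum_{k\in X}w_k$.

\paragraph{Benchmark.}
\LC{} is the minimum of $f(x^T)$ over all non-decreasing sequences such that, for each $t$, $x^t\ge S^tw^t$ for some $w^t\in\Delta_K$. Define
\[
\Lambda_t=\min_{w\in\Delta_K}f(S^tw).
\]
This is non-decreasing in $t$, and \LC{} equals $\Lambda_T$. Indeed, the condition at time $T$ forces $f(x^T)\ge\Lambda_T$, and $x^t=S^tw$ is an admissible sequence for every fixed $w$. Throughout, $\Lambda=\Lambda_T$, and $w^*$ is a minimizer at time $T$.

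An algorithm is $R$-competitive if its expected cost is at most $R\Lambda$ on every input. Let $R(K,p)$ be the infimum of the $R$ such that every $p$-supermodular norm, in any dimension, admits an $R$-competitive algorithm. Let $R(K,\infty)$ be the same quantity over all norms, so that $R(K,p)\le R(K,\infty)$.

\subsection{Our approach and contribution}

Our main result is that, with absolute constants and for all $K\ge2$ and $p\ge1$,
\begin{equation}\label{eq:main}
R(K,p)=\Theta\Bigl(\min\Bigl\{K,\ \frac{p}{\ln(1+p/\ln K)}\Bigr\}\Bigr).
\end{equation}
Moreover, as $K\to\infty$ with $p=p(K)$,
\begin{equation}\label{eq:sharp}
R(K,p)=(1+o(1))\cdot
\begin{cases}
\ln K & \text{if } p=o(\ln K),\\[2pt]
p/\ln(p/\ln K) & \text{if } p=\omega(\ln K)\text{ and }p=o(K\ln K),\\[2pt]
K/e & \text{if } p=\omega(K\ln K)\text{ or }p=\infty .
\end{cases}
\end{equation}
The upper bounds are Theorems~\ref{thm:main}, \ref{thm:small} and~\ref{thm:all}, and the lower bounds are Theorem~\ref{thm:lower}. Thus an $\ell_p$ objective with $p=o(\ln K)$ is, to first order, no harder than a linear one, although its benchmark is much stronger. Corollary~\ref{cor} treats the maximum of $m$ linear loads, and convex costs with monotone gradients.

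The main algorithm works in phases. In each phase it takes a combination of maximum entropy among those that are currently cheap. It gives every expert a budget proportional to its weight and follows that expert until the budget is spent. The phase lasts as long as the combination can be kept cheap by deleting a small amount of weight. Entropy bounds the number of phases, and we split the purchases of a phase \emph{in hindsight}. The retained weight is paid for by the triangle inequality, and the deleted weight is paid for by its small budget. The exponent $p$ enters only through a lower threshold on our running cost bound. It is therefore paid once, and is not multiplied by the number of phases.

\subsection{Related work and discussions}

The main theorem of \cite{KN} gives the ratio $O(\log(K\rho))$ for linear costs. Here $\rho$ is the largest ratio between two positive values taken over time by a coordinate of $\sum_k s_k^t$. The later version by Nguyen \cite{N26} gives, for $0$-$1$ problems, the ratio $O(\log K)$ for linear costs and $O(\ln K)\cdot\lambda/(1-\mu\ln K)$ for non-linear costs with parameters $(\lambda,\mu)$. These are the closest results. In the second one, $\ln K$ is multiplied by a factor that depends on the objective. By \eqref{eq:main}, no such factor is needed for $p$-supermodular norms with $p=O(\log K)$, and for larger $p$ the ratio is $O(p)$.

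For linear $f$ the minimum defining $\Lambda$ is attained at a vertex, so \LC{} is the cost of the best expert. The order $\Theta(\log K)$ in this special case follows from Anand, Ge, Kumar and Panigrahi \cite{AGKP}, and we do not claim it as new. (The counterexample to \cite{AGKP} given in \cite{KN} concerns a coordinatewise dynamic benchmark, not the best expert.) Combining online algorithms was studied earlier by Azar, Broder and Manasse \cite{ABM}. Dinitz et al.\ \cite{DILMV} obtain $O(\log K)$ for makespan, again against the best single solution.

Kesselheim and Singla \cite{KS} compete with the best fixed distribution over actions for $\ell_p$ costs in dimension $m$. Their ratio is $O(\min\{p,\log m\})$ with an additive regret term, in a model where costs are revealed after the decision. Without experts, online covering with a $p$-supermodular norm has ratio $O(p\log d)$, where $d$ is the row sparsity \cite{ABC,KMS}. Convex covering with a single prediction is studied in \cite{GLS}.

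We use several familiar tools: entropic regularization \cite{BCN,KN}, multiplicative updates for covering \cite{BN}, and doubling with a random offset, which we replace by an average. Our lower bound descends into the most loaded group of machines, as in \cite{ANR,ABFP}. The additional task there is to express the good offline solution as a fixed combination of few online experts.

\section{Online covering with multiple experts and supermodular norms}\label{sec:main}

In this section $f$ is $p$-supermodular and $F=f^p/p$, which is convex. We will use the fact that, for any norm, every $x\ge0$ has a \emph{norming vector}: a vector $y\ge0$ with $y\cdot x=f(x)$ and $y\cdot z\le f(z)$ for all $z\ge0$. To obtain it, apply the Hahn--Banach theorem to the seminorm $z\mapsto f(|z|)$ and take absolute values of the coordinates.

\subsection{Competitive Algorithm}

\paragraph{Preprocessing.}
As long as $\Lambda_t=0$, we serve step $t$ by adding a vector $S^tw$ of cost zero. By subadditivity these vectors never increase the cost. We set them aside and assume $\Lambda_1>0$.

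\paragraph{Accounts.}
All purchases are made through accounts. An \emph{account} $j$ has an expert $k(j)$, a weight $q_j\ge0$ and a rate $\theta_j>0$. Its \emph{budget} is $\theta_jq_j$. It starts open, with holdings $h_j=0$. When it buys $z\ge0$, it is charged $F(x+z)-F(x)$, and $z$ is added both to $h_j$ and to the current solution $x$.

To \emph{refill} an open account at step $t$, let $z=q_js^t_{k(j)}-h_j\ge0$. If buying $z$ keeps its total charge within its budget, the account buys $z$. Otherwise it buys a fraction of $z$ that exhausts the budget exactly, and it \emph{closes} permanently. The weight of an account may be increased while it is open.

If the open accounts have all been refilled and have total weight at least $1$, then $x$ dominates a convex combination of the $s_k^t$. In that case $x$ is feasible.

\begin{lemma}\label{lem:acc}
Suppose that a family of accounts is opened when the solution is $x_0$, and that only these accounts buy afterwards. Let $x$ be the solution at some later moment, during step $t$, and let $y$ be a norming vector of $x$.
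\begin{enumerate}
\item[(a)] Every closed account $j$ satisfies $\theta_j\le f(x)^{p-1}\,y\cdot s^t_{k(j)}$.
\item[(b)] For all $\beta_j\in[0,1]$, we have $F(x_0+\sum_j\beta_jh_j)\le F(x_0)+\sum_j\beta_j\theta_jq_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z_1,z_2,\dots$ be the purchases in order, let $x_i=x_{i-1}+z_i$, and let $\chi_i=F(x_i)-F(x_{i-1})$ be the charges.

(a) We have $x_{i-1}\le x-z_i$ and $f(x-z_i)\ge y\cdot(x-z_i)$. Hence
\[
\chi_i\le F(x)-F(x-z_i)\le f(x)^{p-1}\bigl(f(x)-f(x-z_i)\bigr)\le f(x)^{p-1}\,y\cdot z_i .
\]
The charges of a closed account sum to $\theta_jq_j$, and its purchases sum to $h_j\le q_js^t_{k(j)}$. An account of weight zero never closes, so we may divide by $q_j$.

(b) Let $\gamma_i$ be the coefficient $\beta_j$ of the account that bought $z_i$. Put $x'_0=x_0$ and $x'_i=x'_{i-1}+\gamma_iz_i$, so that $x_i'\le x_i$. Convexity and then supermodularity give
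\[
F(x'_i)-F(x'_{i-1})\le\gamma_i\bigl(F(x'_{i-1}+z_i)-F(x'_{i-1})\bigr)\le\gamma_i\chi_i .
\]
Sum over $i$ and use the budgets.
\end{proof}

\paragraph{Algorithm.}
The parameters are $\delta\in(0,1/4]$ and $L>0$. Put $c=1+7\delta$ and $\varepsilon=\delta^2e^{-L}/3$, and let $H(w)=-\sum_kw_k\ln w_k$. The algorithm keeps a combination $w\in\Delta_K$ and a cost bound $\bar A$, initially $0$. Step $t$ is served as follows.
\begin{enumerate}
\item Let $\lambda$ be the smallest integer power of $1+\delta$ that is at least $\Lambda_t$. Call $v$ a \emph{witness} if
\[
0\le v\le w,\qquad \sum_kv_k\ge1-\varepsilon,\qquad f(S^tv)\le(1+\delta)\lambda .
\]
\item If $t=1$, or $\lambda$ has changed, or there is no witness, start a new \emph{phase}:
\begin{itemize}
\item let $w$ maximize $H$ over $\{w\in\Delta_K: f(S^tw)\le\lambda\}$;
\item set $A\gets\max\{\bar A,\ c\lambda p/L\}$ and then $\bar A\gets A+c\lambda$;
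\item abandon the old accounts, and open one account for each expert $k$, with weight $q_k=w_k/(1-2\delta)$ and rate $\theta=(1+\delta)\lambda\bar A^{p-1}/\delta$.
\end{itemize}
\item Refill the open accounts, in any order.
\end{enumerate}
A witness always exists when item 3 is reached, since in a new phase $w$ itself is one.

\subsection{Analysis}

\begin{lemma}\label{lem:feas}
After every step, $f(x)\le\bar A$ and $x$ is feasible.
\end{lemma}

\begin{proof}
Let $x_0$ be the solution at the start of the current phase. By induction, $f(x_0)\le A$. Let $v$ be a witness for the current step $t$. Put $\beta_k=1-v_k/w_k$, with $\beta_k=0$ if $w_k=0$, and write
\[
x=x'+x'',\qquad x'=x_0+\sum_k\beta_kh_k,\qquad x''=\sum_k(1-\beta_k)h_k .
\]
Since $h_k\le q_ks_k^t$, we have $x''\le S^tv/(1-2\delta)$. Therefore $f(x'')\le\frac{1+\delta}{1-2\delta}\lambda\le(1+6\delta)\lambda$.

For $x'$, note that $\sum_k\beta_kq_k\le\varepsilon/(1-2\delta)$ and $(\bar A/A)^{p-1}\le(1+L/p)^p\le e^L$. Lemma~\ref{lem:acc}(b) and $\frac{1+\delta}{1-2\delta}\le3$ give
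\[
F(x')\le\frac{A^p}{p}+\frac{\theta\varepsilon}{1-2\delta}
\le\frac{A^p}{p}+\delta\lambda A^{p-1}\le\frac{(A+\delta\lambda)^p}{p}.
\]
Hence $f(x)\le A+\delta\lambda+(1+6\delta)\lambda=\bar A$.

Now let $X$ be the set of experts whose accounts are closed. By Lemma~\ref{lem:acc}(a) and the bound just proved,
\begin{equation}\label{eq:markov}
\theta\,v(X)\le f(x)^{p-1}\,y\cdot S^tv\le\bar A^{p-1}(1+\delta)\lambda=\delta\theta .
\end{equation}
Thus $w(X)\le\delta+\varepsilon\le2\delta$, and the open accounts have total weight at least $1$.
\end{proof}

\begin{lemma}\label{lem:phases}
At most $1+48\delta^{-4}e^L\ln K$ phases have the same value of $\lambda$.
\end{lemma}

\begin{proof}
Let $w$ and $w'$ belong to consecutive phases with the same $\lambda$. When the second phase starts, the coordinatewise minimum $v=\min\{w,(1+\delta)w'\}$ is not a witness for $w$. It meets the first and third conditions, so $\sum_kv_k<1-\varepsilon$. Hence the set $E=\{k:w_k>(1+\delta)w'_k\}$ has $w(E)>\varepsilon$.

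The experts are non-decreasing, so $w'$ was feasible for the program that defined $w$. So was the midpoint $\bar w=(w+w')/2$, and thus $H(w)\ge H(\bar w)$. The function $a\ln a$ is convex, and its second derivative is at least $1/w_k$ on $(0,w_k]$. It follows that
\[
H(w)-H(w')\ge2H(\bar w)-H(w)-H(w')\ge\sum_{k\in E}\frac{(w_k-w'_k)^2}{4w_k}\ge\frac{\varepsilon\delta^2}{16}.
\]
The lemma follows because $0\le H\le\ln K$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $p$-supermodular norm, the competitive ratio of the algorithm against \LC{} is at most
\[
(1+\delta)(1+7\delta)\,\frac pL+O\bigl(\delta^{-5}e^L\ln K\bigr).
\]
Consequently, with $u=p/\ln K$, we have $R(K,p)=O(p/\ln(1+u))$ for all $K$ and $p$, and $R(K,p)\le(1+o(1))\,p/\ln u$ as $u\to\infty$.
\end{theorem}

\begin{proof}
Let $\lambda_T\le(1+\delta)\Lambda$ be the last value of $\lambda$. By induction on the phases, the final $\bar A$ is at most $c\lambda_Tp/L$ plus the sum of $c\lambda$ over all phases. The distinct values of $\lambda$ sum to at most $(1+1/\delta)\lambda_T$. Lemmas~\ref{lem:feas} and~\ref{lem:phases} now give the first bound.

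For the second, take $\delta=1/4$ and $L=\frac12\ln(1+u)$. The inequality $\ln(1+u)\le u/\sqrt{1+u}$ gives $e^L\ln K\le p/\ln(1+u)$. For the third, take $L=\ln u-2\ln\ln u$ and $\delta=(\ln u)^{-1/6}$. The error term is then $O(p/(\ln u)^{7/6})$.
\end{proof}

The second part of the next corollary concerns the convex costs of \cite{ABC}, which need not be homogeneous.

\begin{corollary}\label{cor}
The following ratios against \LC{} are attainable.
\begin{enumerate}
\item[(a)] For $\|Bx\|_\infty$, where $B\ge0$ has $m\ge3$ rows, the ratio $O\bigl(\ln m/\ln(1+\ln m/\ln K)\bigr)$. This is $O(\log K)$ when $m$ is polynomial in $K$.
\item[(b)] For a convex, non-decreasing, differentiable cost $G$ with $G(0)=0$, non-decreasing gradient and $\nabla G(x)\cdot x\le pG(x)$, the ratio $\bigl(Cp/\ln(1+p/\ln K)\bigr)^p$, where $C$ is an absolute constant.
\end{enumerate}
\end{corollary}

\begin{proof}
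For (a), use $\|Bx\|_p$ with $p=\ln m$, which is within a factor $e$ of the cost.

For (b), run the algorithm with $F=G$ and $f=(pG)^{1/p}$. We check the properties used above. The function $f$ is non-decreasing and has closed convex sublevel sets. The growth condition gives $f(ax)\le af(x)$ for $a\ge1$, and the proofs scale vectors only by such factors. If $f(x)<a$, $f(z)<b$ and $\alpha=a/(a+b)$, then
\[
G(x+z)\le\alpha G(x/\alpha)+(1-\alpha)G(z/(1-\alpha))\le(a+b)^p/p,
\]
so $f$ is subadditive. Since $G$ is convex with non-decreasing gradient, Lemma~\ref{lem:acc} holds with $\nabla G(x)$ in place of $f(x)^{p-1}y$.

It remains to check the second inequality of \eqref{eq:markov}. Put $z=S^tv$ and $a=\bar A/((1+\delta)\lambda)\ge1$. Both $f(az)$ and $f(x)$ are at most $\bar A$, so convexity gives
\[
a\,\nabla G(x)\cdot z\le G(az)-G(x)+\nabla G(x)\cdot x\le G(az)+(p-1)G(x)\le\bar A^p .
\]
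Dividing by $a$ gives the required inequality.
\end{proof}

\section{Sharp constants for small exponents and arbitrary norms}

Theorem~\ref{thm:main} gives the upper bound in the middle case of \eqref{eq:sharp}. For the other two cases we first restrict the range of the benchmark.

\begin{lemma}\label{lem:range}
Let $\Gamma=2^N$ for an integer $N\ge1$, and consider a class of norms closed under scaling. Suppose that the ratio $R$ is attainable on all inputs with $1\le\Lambda_t\le\Gamma$ for every $t$. Then $(1+2/N)R$ is attainable on all inputs.
\end{lemma}

\begin{proof}
As before, assume $\Lambda_1>0$. Fix $i\in\{0,\dots,N-1\}$. Cut the input into pieces according to which interval $[2^{i+aN},2^{i+(a+1)N})$, $a\in\mathbb Z$, contains $\Lambda_t$. Run a fresh copy of the algorithm on each piece, with $f$ rescaled, and add the outputs. This gives a feasible online solution. The last piece costs at most $R\Lambda$. An earlier piece costs at most $R$ times the right endpoint of its interval, and this endpoint is at most $\Lambda$.

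Output the average of the $N$ solutions. Each power of two is a right endpoint for exactly one $i$, and the powers of two up to $\Lambda$ sum to at most $2\Lambda$. The average therefore costs at most $R\Lambda+2R\Lambda/N$.
\end{proof}

\subsection{Small exponents}

\paragraph{Algorithm.}
Let $f$ be $p$-supermodular, assume $1\le\Lambda_t\le\Gamma$, and fix $\delta\in(0,1/4]$. Put
\[
M=\lceil\Gamma/\delta^2\rceil,\qquad D=\max\{M,\ \Gamma\ln(2M)/\delta\},\qquad D'=(1+\delta)^2D .
\]
The algorithm keeps weights $w_k$, initially $1/K$. In phase $i=0,1,\dots$ it uses
\[
A=pD'/\ln(1+\delta)+iD',\qquad \bar A=A+D',
\]
and a clock $\tau$ that starts at $0$. The old accounts are abandoned. For each expert $k$ and each $\ell\in\{1,\dots,M\}$, an account $(k,\ell)$ with rate $\ell\delta\bar A^{p-1}$ is opened. While it is open, its weight is
\[
q_{k\ell}=\frac{w_k}{M}\,e^{\tau/(\ell\delta)} .
\]
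To serve a step, repeat the following.
\begin{enumerate}
\item Refill the open accounts. If those still open have total weight $1$, the step is served.
\item Otherwise advance $\tau$ until the open weight equals $1$ or $\tau=D$. If $\tau=D$, start the next phase with the weights $w'_k=\frac12\bigl(w_k+\sum_{\ell:\,(k,\ell)\text{ open}}q_{k\ell}\bigr)$.
\end{enumerate}
By induction, neither $\sum_kw_k$ nor the open weight ever exceeds $1$.

\begin{theorem}\label{thm:small}
For every $\xi>0$ there is a constant $C_\xi$ such that $R(K,p)\le(1+\xi)\ln K+C_\xi\,p$ for all $K\ge2$ and $p\ge1$.
\end{theorem}

\begin{proof}
We first show by induction that $f(x)\le\bar A$ throughout each phase. The sum $\sum_{k,\ell}\ell\delta q_{k\ell}$ over all accounts of the phase is initially at most $M\delta\le\delta D$. Its derivative in $\tau$ is the open weight, so it stays at most $(1+\delta)D$. Also $(\bar A/A)^{p-1}\le1+\delta$. Lemma~\ref{lem:acc}(b) with all $\beta_j=1$ gives
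\[
F(x)\le A^p/p+(1+\delta)D\bar A^{p-1}\le A^p/p+D'A^{p-1}\le\bar A^p/p .
\]

Next we count the phases. At the end of a completed phase, let $y$ be a norming vector of $x$ and put $P_k=y\cdot s_k^T$. Then $\sum_kw_k^*P_k\le\Lambda$. By Lemma~\ref{lem:acc}(a), every account $(k,\ell)$ with $\ell\delta>P_k$ is still open.

If $P_k<M\delta$, the account with $\ell=\lfloor P_k/\delta\rfloor+1$ shows that $\ln(w'_k/w_k)\ge D/(P_k+\delta)-\ln(2M)$. If $P_k\ge M\delta$, then $D/(P_k+\delta)\le\delta D/\Gamma$ and $\ln(w'_k/w_k)\ge-\ln2$. Since $\ln(2M)\le\delta D/\Gamma$, in both cases
\[
\ln\frac{w'_k}{w_k}\ge\frac{D}{P_k+\delta}-\frac{2\delta D}{\Gamma}.
\]
Jensen's inequality and $1\le\Lambda\le\Gamma$ now yield
\[
\sum_kw_k^*\ln\frac{w'_k}{w_k}\ge\frac D{\Lambda+\delta}-\frac{2\delta D}\Gamma\ge\frac{(1-3\delta)D}{\Lambda}.
\]
The quantity $\sum_kw_k^*\ln w_k$ starts at $-\ln K$ and is never positive. Hence at most $\Lambda\ln K/((1-3\delta)D)$ phases are completed. Within a phase, each refill round that follows an advance of the clock either serves the step or closes an account. So every step is served after finitely many rounds.

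The final cost is at most
\[
\frac{(1+\delta)^2}{1-3\delta}\,\Lambda\ln K+D'+\frac{pD'}{\ln(1+\delta)} .
\]
Here $\Lambda\ge1$, and $D'$ depends only on $\delta$ and $\Gamma$. Choose $\delta$ small and $N$ large in terms of $\xi$, and apply Lemma~\ref{lem:range}.
\end{proof}

\subsection{Arbitrary norms}

Without supermodularity we cannot use Lemma~\ref{lem:acc}. Instead, whenever our recent purchases have a large norm, a norming vector identifies experts that carry almost none of the weight of $w^*$. We discard these experts, and a potential of initial value $K/e$ pays for the purchases.

\paragraph{Algorithm.}
Let $K$ be sufficiently large, and put
\[
\eta=1/\ln K,\quad N=\lfloor\tfrac1{10}\log_2K\rfloor,\quad\Gamma=2^N,\quad D=K^{7/8},\quad D'=\bigl((1+\eta)^2+2\eta\bigr)D .
\]
Assume $1\le\Lambda_t\le\Gamma$. Let $\phi(a)=e^{a-1}$ for $0\le a\le1$ and $\phi(a)=a$ for $a\ge1$. This function is convex and differentiable, with $\phi(a)\ge a$ and $1/e\le\phi'\le\min\{1,\phi\}$.

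The algorithm keeps a set $U$ of experts, initially all of them, and a counter $A$, initially $0$. A phase that starts at step $t_0$ fixes, for $k\in U$,
\[
z_k=\frac1{f(s_k^{t_0})}\le1,\qquad d_k=\phi\bigl((A+D)z_k\bigr)-\phi(Az_k),\qquad W=\sum_{k\in U}d_k,\qquad q_k=\frac{d_k}W ,
\]
and sets the holdings $h_k$ to $0$. Step $t$ is served as follows.
\begin{enumerate}
\item Call $k\in U$ \emph{steady} if $f(s_k^t)\le(1+\eta)/z_k$. If the steady experts have total $q$-weight less than $1/(1+\eta)$, the phase is \emph{stale}, and a new one starts. In a new phase all experts of $U$ are steady.
\item Raise the holdings of the steady experts continuously to $(1+\eta)q_ks_k^t$, adding the increments to $x$. If $f(\sum_kh_k)$ stays below $D'$, the step is served, and $x$ is feasible.
\item Otherwise stop when $f(\sum_kh_k)=D'$; the phase is \emph{full}. Take a norming vector $y$ of $\sum_kh_k$ and remove from $U$ the set
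\[
X=\{k\in U:\ q_k\le K^{-1/2}\text{ and }y\cdot h_k\ge\eta D/K\}.
\]
Increase $A$ by $D$, start a new phase, and return to item 2.
\end{enumerate}

\begin{lemma}\label{lem:inv}
At the start of every phase, $\sum_{k\in U}\phi(Az_k)\le K/e$ and $w^*(U)\ge1-\eta$. Consequently, with $Z=\sum_{k\in U}z_k$,
\begin{equation}\label{eq:cons}
Z\ge\frac{1-\eta}{\Lambda},\qquad A\le\frac{K\Lambda}{e(1-\eta)},\qquad q_k\le\frac{ez_k}{Z}.
\end{equation}
\end{lemma}

\begin{proof}
We first derive \eqref{eq:cons} from the two invariants. Monotonicity gives $w_k^*f(s_k^{t_0})\le\Lambda$, that is, $z_k\ge w_k^*/\Lambda$. This proves the first bound. The second follows from $AZ\le\sum_U\phi(Az_k)$, and the third from $Dz_k/e\le d_k\le Dz_k$.

The invariants hold initially. The numbers $z_k$ do not increase from one phase to the next, so a stale phase preserves them. Consider a full phase. Holdings grow only while their expert is steady, so
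\[
y\cdot h_k\le f(h_k)\le(1+\eta)^2q_k/z_k=O(\Gamma),
\]
where the last bound uses \eqref{eq:cons}. In the sum $\sum_ky\cdot h_k=D'$, the experts with $q_k>K^{-1/2}$ thus contribute $O(\Gamma\sqrt K)$, which is at most $\eta D$ for large $K$. Those with $y\cdot h_k<\eta D/K$ also contribute at most $\eta D$. Hence $\sum_Xy\cdot h_k\ge(1+\eta)^2D$, and so $\sum_Xq_k/z_k\ge D$.

Convexity and $\phi'\le\phi$ give $d_k\le Dz_k\,\phi((A+D)z_k)$. Therefore
\[
\sum_{k\in X}\phi\bigl((A+D)z_k\bigr)\ge\frac WD\sum_{k\in X}\frac{q_k}{z_k}\ge W .
\]
Increasing $A$ adds $W$ to the potential $\sum_U\phi(Az_k)$, and removing $X$ then subtracts at least $W$. The first invariant is preserved.

For $k\in X$ we have $\eta D/K\le y\cdot h_k\le2K^{-1/2}\,y\cdot s_k^T$. Since $\sum_kw_k^*\,y\cdot s_k^T\le\Gamma$, this gives
\[
w^*(X)\le\frac{2\Gamma\sqrt K}{\eta D}.
\]
The same bound holds for each earlier full phase. By \eqref{eq:cons}, the number of full phases, including this one, is $A/D+1\le K\Gamma/D$. The total weight removed is therefore at most
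\[
\frac{2\Gamma^2K^{3/2}}{\eta D^2}\le\frac{2K^{-1/20}}{\eta}\le\eta
\]
for large $K$. This is the second invariant.
\end{proof}

\begin{theorem}\label{thm:all}
$R(K,\infty)\le K/e+O(K/\ln K)$.
\end{theorem}

\begin{proof}
Let $K$ be large. When a phase becomes stale, the unsteady experts have $q$-weight at least $\eta/2$. By \eqref{eq:cons}, their values $z_k$ sum to at least $\eta Z/(2e)$. Each of these values loses at least a fraction $\eta/2$ in the next phase. So $Z$ is multiplied by at most $1-\eta^2/(4e)$. Since $Z$ never increases and stays in $[1/(2\Gamma),K]$, there are $O(\ln^3K)$ stale phases.

The number of full phases is the final value of $A/D$, which is bounded by \eqref{eq:cons}. In particular, every step is eventually served. Each phase adds a vector of norm at most $D'$, so
\[
f(x^T)\le D'\bigl(A/D+O(\ln^3K)\bigr)\le(1+O(\eta))\,\frac{K\Lambda}{e}+O(K^{7/8}\ln^3K).
\]
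Now use $\Lambda\ge1$ and Lemma~\ref{lem:range}.

For the finitely many remaining $K$, any finite ratio suffices. At each step, raise $x$ to dominate the solution of the currently cheapest expert. Then $x^T$ is at most the sum, over the experts, of the last solution of each that was followed. It costs at most $K\min_kf(s_k^T)\le K^2\Lambda$, because some $w_k^*$ is at least $1/K$.
\end{proof}

\section{Conclusion}

Together with the lower bounds in Appendix~\ref{app}, our algorithms establish \eqref{eq:main} and \eqref{eq:sharp}. The price of competing with the best combination of $K$ experts stays logarithmic until $p$ is of order $\ln K$. It then grows to $(1/e+o(1))K$, and no monotone norm makes it larger.

We have not determined the leading constant when $p=\Theta(\ln K)$ or $p=\Theta(K\ln K)$. Our solutions are fractional, and we assume that the convex programs and the refills are computed exactly. Integral solutions, and the packing problems raised in \cite{KN}, are natural next questions.

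\appendix
\section{Matching lower bounds}\label{app}

\subsection{Setting}

All instances below have $0$-$1$ constraints, $0$-$1$ experts and a cost $\|Bx\|_p$ with $B\ge0$. We may assume that no variable ever exceeds $1$. The expected solution of a randomized algorithm is then a deterministic online solution, and by convexity it costs at most the expected cost. It therefore suffices to consider deterministic algorithms.

\subsection{Hard instances}

The first instance is standard; compare \cite{AGKP}.

\begin{lemma}\label{lem:harm}
$R(K,p)\ge\sum_{i=1}^K1/i\ge\ln K$ for all $p\in[1,\infty]$.
\end{lemma}

\begin{proof}
Take $f(x)=x_1+\dots+x_K$ and $I=\{1,\dots,K\}$. Repeat $K$ times: release $\sum_{i\in I}x_i\ge1$, let the algorithm respond, and delete from $I$ an index with $x_i\ge1/|I|$. Expert $k$ proposes the $k$th unit vector while $k\in I$, and the all-ones vector afterwards. The algorithm pays at least $\sum_i1/i$, and the expert deleted last pays $1$.
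\end{proof}

For the second instance, fix integers $1\le j<b\le K$. Put $r=\lfloor\ln K/\ln b\rfloor\ge\ln K/(2\ln b)$, and choose $1\le T\le r(b-j)$. Let $b_1,\dots,b_T$ be the first $T$ terms of the sequence obtained by repeating the block $b,b-1,\dots,j+1$.

\begin{lemma}\label{lem:tree}
For every $p\in[1,\infty]$ there is a matrix $B$ with at most $b^T$ rows such that every algorithm for $\|Bx\|_p$ has ratio at least
\[
K^{-2/p}\sum_{t=1}^T\frac j{b_t}\,b^{-(T-t)/p}.
\]
\end{lemma}

\begin{proof}
\emph{Objective.} Take a rooted tree of depth $T$ in which each node of depth $t-1$ has $b_t$ children. There is one variable for each non-root node and one row of $B$ for each leaf. The row has coefficient $\sigma_t=b^{-(T-t)/p}$ on the node of depth $t$ on the path to that leaf, for each $t$, and zero elsewhere.

\emph{Constraints and experts.} Label $b^r\le K$ experts by the strings in $\{1,\dots,b\}^r$. Any further experts copy the first one. The $i$th block of $b-j$ steps uses the $i$th digit. All $b$ values of this digit are available at the start of the block, and one is struck out in each step. So $b_t$ values are available at step $t$.

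The adversary starts at the root $v_0$. At step $t$ it matches the children of $v_{t-1}$ with the available values and requires their variables to sum to at least $1$. Each expert sets to $1$ the child matched with its own digit, or an arbitrary child if that value has been struck out. The experts are thus feasible and non-decreasing. After the algorithm responds, the adversary moves to a child $v_t$ with $x_{v_t}\ge1/b_t$ and strikes out the corresponding value.

\emph{Costs.} The row of the leaf $v_T$ shows that the algorithm pays at least $\sum_t\sigma_t/b_t$.

For each digit choose $j$ values that were never struck out, and let $w$ be uniform on the $j^r$ resulting strings. For every $t$, the vector $S^Tw$ equals $1/j$ on $j$ siblings of $v_t$, and it vanishes on all other nodes of depth $t$. The subtrees of these $jT$ nodes are pairwise disjoint, and one rooted at depth $t$ has at most $b^{T-t}$ leaves. For finite $p$ we obtain
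\[
\Lambda^p\le\sum_{t=1}^Tj\,b^{T-t}(\sigma_t/j)^p=jT/j^p\le K^2/j^p,
\]
since $T\le rb\le b^r\le K$. For $p=\infty$, disjointness gives $\Lambda\le1/j$.
\end{proof}

\subsection{Comparison with the upper bounds}

\begin{theorem}\label{thm:lower}
The lower bounds in \eqref{eq:main} and \eqref{eq:sharp} hold, even for costs $\|Bx\|_p$ and $0$-$1$ experts.
\end{theorem}

\begin{proof}
Put $u=p/\ln K$, so that $K^{-2/p}=e^{-2/u}$. Lemma~\ref{lem:harm} gives the first case of \eqref{eq:sharp}. It also gives \eqref{eq:main} for $u\le2$, where $p/\ln(1+u)\le2\ln K$.

\emph{The bound \eqref{eq:main} for $u>2$.} In Lemma~\ref{lem:tree} take $b=\min\{K,\lfloor u\rfloor\}$, $j=\lceil b/2\rceil$ and $T=r(b-j)$. Each term with $T-t\le p/\ln b$ is at least $1/(2e)$. The ratio is therefore $\Omega(\min\{T,p/\ln b\})$. If $b=K$, then $T\ge K/3$. Otherwise $b\ge u/2$, and
\[
T\ge\frac b3\cdot\frac{\ln K}{2\ln b}\ge\frac p{12\ln b}.
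\]
Since $\ln b\le\ln(1+u)$, the bound follows.

\emph{The case $u\to\infty$ and $u=o(K)$.} Fix $\delta\in(0,1/2)$. Take $b=\lceil u/\delta^2\rceil$, which is eventually at most $K$, together with $j=b-\lceil\delta b\rceil$ and $T=r(b-j)$. Then $T\ge p/(2\delta\ln b)$, and the ratio is at least
\[
e^{-2/u}\,\frac jb\cdot\frac{1-b^{-T/p}}{1-b^{-1/p}}
\ge(1-o(1))(1-\delta)\bigl(1-e^{-1/(2\delta)}\bigr)\frac p{\ln u}.
\]
Let $\delta$ tend to $0$.

\emph{The case $u/K\to\infty$ or $p=\infty$.} Take $b=K$, $j=\lceil K/e\rceil$ and $T=K-j$. The ratio is at least
\[
e^{-(K+2)/u}\;j\sum_{i=j+1}^K\frac1i=(1-o(1))\,\frac Ke .\qedhere
\]
\end{proof}

\end{document}
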